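# THE BEST NONLOCAL ASYMPTOTIC RATE OF ITERATION METHODS WITH PRESCRIBED COEFFICIENTS FOR CONVEX FUNCTIONALS WITH A HÖLDER HESSIAN

Claude

*Autonomous unpublished manuscript*

Let $f$ be a functional on a real Hilbert space, let $P=\operatorname{grad}f$, and let $x^*$ be a solution of $P(x)=0$ at which

$$mI\le f''(x^*)\le MI,\qquad 0<m<M. \tag{1}$$

We call $\limsup\|x^n-x^*\|^{1/n}$ the *convergence factor* of a sequence $x^n$, and write $\kappa=M/m$. Polyak ([1], Theorem 9) proved that the heavy-ball method $x^{n+1}=x^n-\alpha P(x^n)+\beta(x^n-x^{n-1})$, suitably tuned and started close to $x^*$, has convergence factor at most

$$\bar q=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}=1-\frac{2}{\sqrt\kappa}+O(1/\kappa).$$

He also asked for nonlocal theorems on multistep methods. We study this question for *prescribed methods*

$$x^{n+1}=x^n-\sum_{i=0}^nh_{ni}P(x^i), \tag{2}$$

whose real coefficients are fixed in advance. Such a method uses one value of $P$ per iteration, and no tests, line searches or random choices.

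Most nonlocal results assume that $f$ is $m$-strongly convex with an $M$-Lipschitz gradient on the whole space. On this class the heavy-ball method can cycle [2]. No constant tuning of it accelerates, even with a Lipschitz Hessian [3] or in one variable [4]. Nesterov's method [5] does accelerate. The triple momentum method [6] has the factor $1-1/\sqrt\kappa$, which is optimal without further smoothness [7].

For $C^2$ functions, the best published guarantee for a prescribed method that we know is due to Van Scoy and Lessard [8]. It equals $\bar q$ for $\kappa<9+4\sqrt5$, but is $1-\sqrt{2/\kappa}+O(1/\kappa)$ for large $\kappa$. Liu et al. [9] reach $\bar q$ by running gradient descent until a test permits a switch to the heavy-ball method. Their test uses the exponent and constant of a Hölder condition on $f''$.

We assume (1) only at the solution. Elsewhere we require convexity, a bound $f''\le M_0I$, and a Hölder condition on $f''$ whose exponent and constant are unknown. Theorem 2 determines, for all $m<M\le M_0$, the best convergence factor that a prescribed method can guarantee from every starting point. **This factor equals $\bar q$ if and only if $M_0\le M+m$**, and otherwise it is given by an elliptic integral. It is attained by a two-step method

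$$x^{n+1}=x^n-\alpha_nP(x^n)+\beta_n(x^n-x^{n-1})+\gamma_n\big(P(x^n)-P(x^{n-1})\big),\qquad x^{-1}=x^0, \tag{3}$$

whose coefficients grow as slowly as we please. If $M_0<M+m$ and a global constant of strong convexity is known, another prescribed method attains $\bar q$ whenever $f''$ is uniformly continuous. Theorems 1 and 3 treat nonpotential equations. All these results are asymptotic and refer to exact arithmetic.

The main difficulty is that a fast method may expand the error exponentially when far from $x^*$, and a vanishing proportion of safe steps cannot repair this. We therefore perform the fast part of the computation on very small increments, for which $P$ is almost linear, and then magnify the result. This amounts to an inexact Newton step [10] computed by finite differences, a well-known device [11]. The last term in (3) is also familiar, as Hessian damping [12]. What we add is a fixed schedule that takes the place of all tests at no cost in the rate, and a matching lower bound.

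## 1. The nonlocal convergence of two-step methods

In this section $B$ is a real Banach space, $P:B\to B$ is Fréchet differentiable, and $P(x^*)=0$. We assume that $P'$ is bounded and scale $P$ so that $\|P'(x)\|\le1$. Put

$$\omega(t)=\sup_{\|x-y\|\le t}\|P'(x)-P'(y)\|.$$

We say that $P'$ is *Hölder* if $\omega(t)\le Kt^\nu$ for some $K$ and some $\nu\in(0,1]$.

Consider a real polynomial

$$p(\lambda)=1-\lambda Q(\lambda),\qquad Q(\lambda)=c_0\lambda^{L-1}+\dots+c_{L-1},$$

and let $\Gamma=\Gamma(p)=1+\sum|c_i|$. For $y\in B$ and $\eta>0$ put $y^{-1}=y^0=y$ and

$$y^{i+1}=y^i+P(y^i)-P(y^{i-1})-\eta c_iP(y^i),\qquad i=0,\dots,L-1, \tag{4}$$

$$z=y^{L-1}+\eta^{-1}(y^L-y^{L-1}). \tag{5}$$

The increments in (4) approximately follow Horner's scheme for $Q$.

**Lemma 1.** *Let $\rho=2L\Gamma\eta\le1$ and $g=\|P(y)\|$. Then $z$ and all the $y^i$ lie within $3\Gamma g$ of $y$, and*

$$\|z-y+Q(P'(y))P(y)\|\le2L\Gamma\big(\omega(\rho g)+\rho\big)g. \tag{6}$$

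*Proof.* Put $h^i=y^i-y^{i-1}$. Then $h^0=0$ and $\|h^{i+1}\|\le\|h^i\|+\eta|c_i|\,\|P(y^i)\|$. By induction on $i\le L$,

$$\|h^i\|\le2\eta\Gamma g,\qquad\|y^i-y\|\le\rho g,\qquad\|P(y^i)\|\le2g.$$

Hence $\|z-y\|\le\rho g+2\Gamma g\le3\Gamma g$.

With $A=P'(y)$ we can write

$$h^{i+1}=Ah^i-\eta c_iP(y)+e^i,\qquad\|e^i\|\le2\eta\Gamma g\,\omega(\rho g)+\eta|c_i|\rho g.$$

Since $\|A\|\le1$, it follows that

$$\|\eta^{-1}h^L+Q(A)P(y)\|\le2L\Gamma g\,\omega(\rho g)+(\Gamma-1)\rho g.$$

Together with $\|y^{L-1}-y\|\le\rho g$ this gives (6). ∎

**Lemma 2.** *Let $\rho\le1$, $r=\|y-x^*\|$ and $A_*=P'(x^*)$. Then $z$ and all the $y^i$ lie within $4\Gamma r$ of $x^*$, and*

$$\|z-x^*-p(A_*)(y-x^*)\|\le3L\Gamma\big(\omega(r)+\rho\big)r. \tag{7}$$

*Proof.* The first statement follows from $g\le r$. Further,

$$\|Q(P'(y))-Q(A_*)\|\le(L-1)\Gamma\omega(r),\qquad\|Q(A_*)\|\le\Gamma,\qquad\|P(y)-A_*(y-x^*)\|\le\omega(r)r.$$

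So $Q(P'(y))P(y)$ differs from $Q(A_*)A_*(y-x^*)$ by at most $L\Gamma\omega(r)r$. Now apply (6). ∎

We next construct the schedule. Its data are a number $\tau$, nonnegative numbers $\delta_L\to0$, positive numbers $\Lambda_n\to\infty$, and real polynomials $p_L=1-\lambda Q_L$ of degree at most $L$ with $\log\Gamma(p_L)=O(L)$.

Choose a nonincreasing function $\sigma:[1,\infty)\to(0,1]$ tending to zero, such that $\sigma(s)\ge s^{-1/8}$ and, for large $s$,

$$\sigma(s)^2\ge\sup_{L\ge s^{3/4}}\delta_L,\qquad\exp\big(\sigma(s)^{-4}\big)\le\inf_{n\ge s-1}\Lambda_n.$$

This is possible because each condition bounds $\sigma$ from below by a nonincreasing function that tends to zero. Put $S_0=1$ and

$$\sigma_j=\sigma(S_j),\quad L_j=\lceil\sigma_j^2S_j\rceil,\quad J_j=\lceil\sigma_jL_j\rceil,\quad S_{j+1}=S_j+L_j,$$

$$b_j=\exp(\sigma_j^{-4}),\qquad\eta_j=\big(1+b_j+\dots+b_j^{J_j}\big)^{-1}.$$

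The method consists of cycles. Cycle $j$ starts at a point $u_j$, where $u_0=x^0$, and has the following stages.

(a) Make $J_j$ steps $x\mapsto x-\tau P(x)$, arriving at a point $y_j$.

(b) Make the $L_j$ steps (4) with $y=y_j$, $p=p_{L_j}$, $\eta=\eta_j$.

(c) Make $J_j$ steps $x^{n+1}=x^n+b_j(x^n-x^{n-1})$. By the choice of $\eta_j$, they move along a segment to the point $z_j$ given by (5).

(d) Make at most $J_j$ further prescribed steps of the form (3) with coefficients bounded by 1, arriving at $u_{j+1}$. This stage is empty in Theorem 1 and will be specified in Section 2.

Every step has the form (3). Let $n_j$ be the index at which cycle $j$ starts. From the definitions, $L_j\ge S_j^{3/4}$, $n_j\ge S_j-1$, and

$$J_j=o(L_j),\qquad L_j=o(\sigma_jS_j),\qquad L_j\delta_{L_j}=o(J_j),\qquad J_j^3/L_j^2\ge S_j^{3/8}. \tag{8}$$

In particular $n_j/S_j\to1$ and $n_{j+1}/n_j\to1$. Write $\Gamma_j=\Gamma(p_{L_j})$. Since $J_j\log b_j\ge S_j/\sigma_j$,

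$$\rho_j:=2L_j\Gamma_j\eta_j\le\exp\big(-S_j/\sigma_j+O(L_j)\big). \tag{9}$$

Thus the coefficients in stage (b) are bounded, and all coefficients of the method are $O(\Lambda_n)$.

**Lemma 3.** *Let $P'$ be Hölder. Suppose that the points of stage (a) are no farther from $x^*$ than $u_j$, and those of stage (d) no farther than $z_j$. Then for all large $j$*

$$\|z_j-y_j\|\le\big(1+\|Q_{L_j}(P'(y_j))\|\big)\|P(y_j)\|. \tag{10}$$

*Suppose also that $\|y_j-x^*\|\le\theta^{J_j}\|u_j-x^*\|$ with a fixed $\theta<1$, and that*

$$\sup_x\|Q_L(P'(x))\|=O(e^{L\delta_L}),\qquad\limsup_{L\to\infty}\|p_L(P'(x^*))\|^{1/L}\le q<1. \tag{11}$$

*Then the convergence factor of the whole sequence $x^n$ is at most $q$.*

*Proof.* Put $r_j=\|u_j-x^*\|$. For large $j$ we have $\rho_j\le1$, so $r_{j+1}\le4\Gamma_jr_j$ by Lemma 2. This bound does not involve $\eta_j$. It gives

$$\|P(y_j)\|\le r_j\le e^{O(S_j)}.$$

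By (9) and the Hölder condition, the factor $2L_j\Gamma_j\big(\omega(\rho_j\|P(y_j)\|)+\rho_j\big)$ in (6) therefore tends to zero. This proves (10).

Under the additional assumptions, (8) and (10) give, for some $c>0$ and all large $j$,

$$r_{j+1}\le\big(2+Ce^{L_j\delta_{L_j}}\big)\theta^{J_j}r_j\le e^{-cJ_j}r_j.$$

Since $\sum_{i<j}J_i\ge\sigma_j(S_j-1)$, we obtain $r_j=O(e^{-c\sigma_jS_j})$.

Fix $\varepsilon>0$. As $L_j=o(\sigma_jS_j)$, the last estimate and (9) show that $3L_j\Gamma_j(\omega(r_j)+\rho_j)\le\varepsilon^{L_j}$ for large $j$. By (7) and (11), for large $j$,

$$r_{j+1}\le\big((q+\varepsilon)^{L_j}+\varepsilon^{L_j}\big)r_j\le(q+2\varepsilon)^{L_j}r_j.$$

Hence $r_j=O((q+2\varepsilon)^{S_j})$. Every point $x^n$ of cycle $j$ lies within $4\Gamma_jr_j$ of $x^*$. Here $\log\Gamma_j=o(S_j)$, and $n/S_j\to1$ uniformly over the cycle. The lemma follows. ∎

**Theorem 1.** *Let $P'$ be Hölder, $\|P'\|\le1$, and let (11) hold. Suppose that for some $\theta<1$ and all $x\in B$*

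$$\|x-\tau P(x)-x^*\|\le\theta\|x-x^*\|.$$

*Then the two-step method with stages (a)–(c) converges to $x^*$ from every $x^0$, with convergence factor at most $q$. Its coefficients are $O(\Lambda_n)$ and depend only on the data of the schedule.*

*Proof.* Stage (d) is empty and each step of stage (a) reduces the distance to $x^*$ by the factor $\theta$. So Lemma 3 applies. ∎

*Note.* Conditions (11) involve only one linear operator $P'(x)$ at a time. The derivatives at different points need not commute.

## 2. The best rate, examples, the numerical aspect

Let $0<m<M\le M_0$. Denote by $\mathcal C$ the class of twice continuously differentiable functionals, on arbitrary real Hilbert spaces, which satisfy

$$0\le f''(x)\le M_0I\quad\text{for all }x$$

and have a minimum point $x^*$ satisfying (1).

For $M\le a\le M_0$ put

$$\varphi_a(t)=\frac1{\sqrt{|(t-m)(t-M)|}}\ \sqrt{\left|\frac{t-a}{t-M_0}\right|}.$$

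If $M_0\le M+m$, take $a=M_0$, so that the second factor is 1. Otherwise define $a\in(M,M_0)$ by

$$\int_M^a\varphi_a(t)\,dt=\int_0^m\varphi_a(t)\,dt. \tag{12}$$

In both cases put

$$q_*=\exp\Big(-\int_0^m\varphi_a(t)\,dt\Big). \tag{13}$$

Equation (12) has a root. Both sides are continuous in $a$, and the left side is the smaller at $a=M$. It is the larger at $a=M_0>M+m$, because $(t-m)(t-M)$ is invariant under $t\mapsto M+m-t$. The root is unique, since after division by $\sqrt{a-M}$ the left side increases with $a$ and the right side decreases.

We write $\|p\|_E=\max_E|p|$.

**Lemma 4.** *(i) There are real polynomials $p_L=1-\lambda Q_L$ of degree at most $L$ such that*

$$\Gamma(p_L)\le(1+1/m)^L,\qquad\|Q_L\|_{[0,M_0]}\le2L/m,\qquad\limsup\|p_L\|_{[m,M]}^{1/L}\le q_*.$$

*(ii) Let $p$ have degree at most $n$ and $p(0)=1$. If $M_0\le M+m$, then $\|p\|_{[m,M]}\ge q_*^n$. Otherwise*

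$$\big(q_*^{-n}\|p\|_{[m,M]}\big)^{\chi}\,\|p\|_{[a,M_0]}^{1-\chi}\ge1,$$

*where $\chi\in(0,1)$ depends only on $m,M,M_0$.*

*Proof.* We use logarithmic potentials, as is customary for linear iterations [13]. Let $\Sigma=[m,M]$ if $a=M_0$, and $\Sigma=[m,M]\cup[a,M_0]$ otherwise. Take the branch of

$$F(\lambda)=\big((\lambda-m)(\lambda-M)\big)^{-1/2}\Big(\frac{\lambda-a}{\lambda-M_0}\Big)^{1/2}$$

that is analytic off $\Sigma$ and behaves like $1/\lambda$ at infinity. Its boundary values on $\Sigma$ from above are $-i\varphi_a$. By Cauchy's formula,

$$F(\lambda)=\int\frac{d\mu(t)}{\lambda-t},$$

where $d\mu=\pi^{-1}\varphi_a\,dt$ on $\Sigma$ is a probability measure.

The function $U(\lambda)=\int\log|1-\lambda/t|\,d\mu(t)$ is continuous in the plane, harmonic off $\Sigma$, and zero at the origin. Along the real axis its derivative is $\operatorname{Re}F$. This equals $-\varphi_a$ on $(0,m)$, zero inside $\Sigma$, and $\varphi_a$ on $(M,a)$. By the choice of $a$,

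$$U=\log q_*\ \text{ on }[m,M],\qquad U\le0\ \text{ on }[0,M_0],$$

and $U=0$ on $[a,M_0]$ if $a<M_0$.

(i) Let $\pi_l(\lambda)=\prod_{i=1}^l(1-\lambda/t_{li})$, where $t_{li}\in\Sigma$ and the normalized counting measures of the zeros converge weakly to $\mu$. For every compact set $E$,

$$\limsup l^{-1}\log\|\pi_l\|_E\le\max_EU.$$

To see this, take a convergent subsequence of maximum points, replace the logarithm by $\max\{\log,-C\}$, pass to the limit in $l$, and let $C\to\infty$.

In particular there are integers $k_l=o(l)$ for which $\pi_l(\lambda)(1-\lambda/M_0)^{k_l}$ has modulus at most 1 on $[m,M_0]$. Let $p_L$ be this polynomial for the largest $l$ with $l+k_l\le L$, or $p_L=1$ if there is no such $l$. Then $l/L\to1$, which gives the last inequality in (i).

All zeros of $p_L$ lie in $[m,M_0]$. This gives the bound for $\Gamma$, and also $0\le1-p_L(\lambda)\le L\lambda/m$ on $[0,m]$. On $[m,M_0]$ we have $|Q_L|\le2/m$.

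(ii) The function $\log|p|-nU$ is subharmonic off $\Sigma$, bounded above, and zero at the origin. In the first case apply the maximum principle. In the second apply the two-constants theorem [14], with $\chi$ the harmonic measure of $[m,M]$ at 0 in the complement of $\Sigma$ on the sphere. ∎

The next lemma is Nesterov's estimate [5]. We include its proof because we need it with an arbitrary comparison point.

**Lemma 5.** *Let $f\in\mathcal C$, $M_0=1$ and $J\ge1$. There are $J$ prescribed steps of the form (3), with coefficients bounded by 1, which lead from any point $z$ to a point $u$ such that*

$$f(u)\le f(y)+2\|z-y\|^2/J^2\quad\text{for every }y.$$

*None of the points obtained is farther from $x^*$ than $z$.*

*Proof.* Put $t_{-1}=0$ and define $t_i\ge1$ by $t_i^2-t_i=t_{i-1}^2$. Then $t_0=1$ and $t_{J-1}\ge J/2$. Put $w^0=v^0=z$ and

$$\xi^i=(1-1/t_i)w^i+v^i/t_i,\qquad w^{i+1}=\xi^i-P(\xi^i),\qquad v^{i+1}=v^i-t_iP(\xi^i).$$

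Elimination of $v^i$ gives $\xi^{i+1}=w^{i+1}+\frac{t_i-1}{t_{i+1}}(w^{i+1}-w^i)$. So $\xi^1,\dots,\xi^{J-1}$ and $u=w^J$ are obtained by steps of the required form.

We have $f(w^{i+1})\le f(\xi^i)-\frac12\|P(\xi^i)\|^2$ and, by convexity,

$$f(\xi^i)\le(1-1/t_i)f(w^i)+f(y)/t_i+(P(\xi^i),v^i-y)/t_i.$$

Adding these inequalities and multiplying by $t_i^2$, we see that

$$t_{i-1}^2\big(f(w^i)-f(y)\big)+\tfrac12\|v^i-y\|^2$$

does not increase with $i$. This proves the estimate. For $y=x^*$ it gives $\|v^i-x^*\|\le\|z-x^*\|$. Finally, $w^{i+1}=(1-1/t_i)w^i+v^{i+1}/t_i$, so all the $w^i$ and $\xi^i$ are convex combinations of the points $v^l$. ∎

We can now prove the main result.

**Theorem 2.** *Let $0<m<M\le M_0$ and let $q_*$ be given by (13). Then:*

*(1) $q_*=\bar q$ if $M_0\le M+m$, and $\bar q<q_*<1$ otherwise.*

*(2) For any sequence $\Lambda_n\to\infty$ there is a two-step method (3), with coefficients $O(\Lambda_n)$ depending only on $m,M,M_0$ and this sequence, with the following property. For every $f\in\mathcal C$ with a Hölder Hessian, every $x^0$ and every $\varepsilon>0$,*

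$$\|x^n-x^*\|\le C(\varepsilon,f,x^0)(q_*+\varepsilon)^n.$$

*(3) For every prescribed method there are an infinitely differentiable $f\in\mathcal C$ on a separable Hilbert space, with a Lipschitz Hessian and $f''\ge mI$ everywhere, and a point $x^0$, for which the convergence factor is at least $q_*$.*

*(4) For each $\varepsilon>0$ there is a method (3) whose convergence factor is at most $q_*+\varepsilon$ for every $f\in\mathcal C$ with a uniformly continuous Hessian and every $x^0$.*

*(5) Let $M_0<M+m$ and let $0<m_0\le m$ be given. There is a prescribed method whose convergence factor is at most $\bar q$ for every $x^0$ and every $f\in\mathcal C$ with a uniformly continuous Hessian satisfying $f''\ge m_0I$ everywhere. If this Hessian is Hölder, the same method gives*

$$\|x^n-x^*\|\le C(f,x^0)(n+1)\bar q^{\,n}.$$

*Proof.* Dividing $f$ by $M_0$, we may assume $M_0=1$. This changes neither $\bar q$ nor $q_*$.

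*First statement.* We have $\int_0^m((m-t)(M-t))^{-1/2}dt=-\log\bar q$. If $a<M_0$, the second factor of $\varphi_a$ lies strictly between 0 and 1 on $(0,m)$.

*Second statement.* Use the schedule of Section 1 with $\tau=1$, the polynomials of Lemma 4, and $\delta_L=(\log L)/L$. For stage (d) take the $J_j$ steps of Lemma 5. Conditions (11) hold with $q=q_*$ by the spectral theorem.

Choose $d>0$ so that $f''\ge\frac m2I$ within distance $d$ of $x^*$. Averaging $f''$ over the segment from $x^*$ to $x$, we get

$$P(x)=A_x(x-x^*),\qquad\frac m2\min\Big\{1,\frac d{\|x-x^*\|}\Big\}I\le A_x\le I. \tag{14}$$

Thus on each ball about $x^*$ a gradient step reduces the distance to $x^*$ by a fixed factor $\theta<1$. Also $f$ grows at least linearly, so its sublevel sets are bounded. By Lemma 3 it remains only to show that the points $u_j$ are bounded.

Put $g_j=\|P(y_j)\|$. A gradient step lowers $f$ by at least $\frac12\|P\|^2$. It does not increase $\|P\|$, since it multiplies $P$ by $I-A$, where $A$ is an averaged Hessian and $0\le A\le I$. Therefore

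$$f(u_j)-f(y_j)\ge\tfrac12J_jg_j^2.$$

The first part of Lemma 3 applies and gives $\|z_j-y_j\|\le3L_jg_j/m$ for large $j$. By Lemma 5 with the comparison point $y_j$,

$$f(u_{j+1})\le f(y_j)+\frac{36L_j^2}{m^2J_j^3}\big(f(u_j)-f(y_j)\big). \tag{15}$$

(Gradient and accelerated steps are combined in a similar way in [15], to make gradients small.) By (8) the fraction in (15) is eventually at most $1/2$, and then

$$f(u_{j+1})\le f(u_j)-\tfrac12\big(f(u_j)-f(y_j)\big)\le f(u_j)-\tfrac14\|P(u_j)\|^2. \tag{16}$$

So the $u_j$ remain in a sublevel set, as required.

*Third statement.* For $P(x)=Ax$ a prescribed method gives $x^n=p_n(A)x^0$, where $p_n$ has degree at most $n$ and $p_n(0)=1$. Expansion in Legendre polynomials shows that on any segment $E$

$$\|p_n\|_{L^2(E)}\ge|E|^{1/2}\|p_n\|_E/(n+1). \tag{17}$$

If $\limsup\|p_n\|_{[m,M]}^{1/n}\ge q_*$, take $f(x)=\frac12(Ax,x)$, where $A$ is multiplication by $\lambda$ in $L^2[m,M]$, and take $x^0\equiv1$.

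In the opposite case Lemma 4(ii) shows that $a<M_0$ and $\liminf\|p_n\|_{[a,M_0]}^{1/n}>1$. By Chebyshev's bound for the growth of a polynomial outside a segment, the same inequality holds on $[a,M_1]$ for some $M_1<M_0$ close to $M_0$. Let $A$ be multiplication by $\lambda$ in $L^2[a,M_1]$. By (17) the positive numbers $\|p_n(A)1\|$ tend to infinity, so their infimum is positive.

Take a smooth function $\psi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For small $\delta>0$ put

$$f(x)=\tfrac12M\|x\|^2+\tfrac12\psi(\delta\log\|x\|)\big((A-MI)x,x\big),\qquad f(0)=0.$$

The first two derivatives of $\psi(\delta\log\|x\|)$ are $O(\delta/\|x\|)$ and $O(\delta/\|x\|^2)$. Hence, uniformly in $x$,

$$f''(x)=MI+\psi(\delta\log\|x\|)(A-MI)+O(\delta).$$

For small $\delta$ this lies between $mI$ and $M_0I$. Moreover $x^*=0$, $f''(0)=MI$, and the third derivative is bounded.

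For $\|x\|>e^{1/\delta}$ we have $P(x)=Ax$. If $x^0$ is a sufficiently large constant function, all the points $p_n(A)x^0$ lie in this region. They are therefore the iterates for $f$, and they tend to infinity.

*Fourth statement.* Use the cycles of the second statement with a fixed large $L$ and $J=\lceil L^{3/4}\rceil$. Now define $\eta_j$ by $\rho_j=2^{-j^2}$, and let stage (c) be a single step with coefficient $\eta_j^{-1}-1$.

For $r_j=\|u_j-x^*\|$, Lemma 2 gives $r_j\le(4\Gamma)^jr_0$. Hence $\rho_jg_j\to0$, and (6) gives (10) for large $j$ by uniform continuity. If $36L^2\le m^2J^3/2$, then (15) and (16) hold for large $j$ as before. Thus $P(u_j)\to0$, and $r_j\to0$ by (14).

Now (7) gives $r_{j+1}\le(\|p_L\|_{[m,M]}+o(1))r_j$. A cycle has $L+2J+1$ steps and stays within $4\Gamma r_j$ of $x^*$. So the convergence factor is at most $\|p_L\|_{[m,M]}^{1/(L+2J+1)}$, which is less than $q_*+\varepsilon$ for large $L$.

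*Fifth statement.* Here the cycle again has fixed length, but no step is wasted. Let $T_N$ be the Chebyshev polynomial and $\ell(\lambda)=(M+m-2\lambda)/(M-m)$. As in the cyclic Chebyshev method [16], write

$$R_N(\lambda)=\frac{T_N(\ell(\lambda))}{T_N(\ell(0))}=\prod_{i=1}^N\Big(1-\frac\lambda{\lambda_i}\Big),\qquad M>\lambda_1>\dots>\lambda_N>m.$$

Recall that $T_N(\ell(0))=(\bar q^{-N}+\bar q^N)/2$.

Since $M_0<2M$, we can fix $\theta$ with $\max\{1-m_0/M,\ M_0/M-1\}<\theta<1$. Then fix $J$ with $\theta^J(2+2/m_0)\le1/4$. For $N>J$ put

$$p(\lambda)=\prod_{i>J}(1-\lambda/\lambda_i)=1-\lambda Q(\lambda),\qquad L=N-J,\qquad b=\bar q^{2N}.$$

We choose $N$ so large that

$$b\le\tfrac14,\qquad\|1-\lambda/\lambda_i\|_{[m_0,M_0]}\le\theta\quad(i\le J),\qquad\|p\|_{[m_0,M_0]}\le1. \tag{18}$$

The second condition can be met because $\lambda_1,\dots,\lambda_J\to M$. For the third, note that $0<m_0$ and $M_0<M+m$. So $[m_0,M_0]$ lies inside an ellipse with foci $m,M$ that leaves the origin outside. On this ellipse $R_N\to0$ uniformly, while the $J$ omitted factors stay bounded away from zero. By the maximum principle $p\to0$ uniformly inside it.

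Cycle $j$ starts at $u_j$ with the $J$ steps $x\mapsto x-P(x)/\lambda_i$, $i\le J$, which lead to $y_j$. Then $z_j$ is computed from (4) and (5), with $\eta_j$ defined by $\rho_j=2^{-j^2}$. Finally,

$$u_{j+1}=(1+b)z_j-bu_{j-1},\qquad u_{-1}=u_0=x^0.$$

No value of $P$ is needed at $y^L$ or $z_j$, so we pass from $y^{L-1}$ to $u_{j+1}$ in one iteration. This is a method of the form (2) with exactly $N$ iterations per cycle.

Put $r_j=\|u_j-x^*\|$. By Lemma 2, $r_{j+1}\le5\Gamma r_j+r_{j-1}$, so $\rho_jr_j\to0$. By (18), $\|y_j-x^*\|\le\theta^Jr_j$ and $\|Q(P'(y_j))\|\le2/m_0$. Hence (6) gives, for large $j$,

$$\|z_j-x^*\|\le(2+2/m_0)\theta^Jr_j\le\tfrac14r_j,\qquad r_{j+1}\le\tfrac5{16}r_j+\tfrac14r_{j-1}.$$

Thus $r_j\to0$ geometrically.

Linearizing the first $J$ steps at $x^*$ and using (7), we obtain

$$z_j-x^*=R_N(A_*)(u_j-x^*)+O\big((\omega(r_j)+\rho_j)r_j\big),\qquad A_*=f''(x^*).$$

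Here $(1+b)R_N(A_*)=2\bar q^NX$, where $X=T_N(\ell(A_*))$ is self-adjoint and $\|X\|\le1$. The vectors $v_j=\bar q^{-Nj}(u_j-x^*)$ therefore satisfy

$$v_{j+1}=2Xv_j-v_{j-1}+e_j,\qquad\|e_j\|\le\varepsilon_j\|v_j\|,\qquad\varepsilon_j=C(\omega(r_j)+\rho_j)\to0.$$

In terms of the Chebyshev polynomials $W_l$ of the second kind,

$$v_j=W_j(X)v_0-W_{j-1}(X)v_{-1}+\sum_{i=0}^{j-1}W_{j-1-i}(X)e_i.$$

Since $\|W_l(X)\|\le l+1$,

$$\|v_j\|\le C_1(j+1)+\sum_{i=0}^{j-1}(j-i)\varepsilon_i\|v_i\|. \tag{19}$$

Let $s>1$. For large $i$ we have $\varepsilon_i\sum_{l\ge1}ls^{-l}\le1/2$, so (19) yields

$$s^{-j}\|v_j\|\le C(s)+\tfrac12\max_{i<j}s^{-i}\|v_i\|.$$

Hence $\|v_j\|=O(s^j)$ for every $s>1$.

If $f''$ is Hölder, then $\varepsilon_i\to0$ geometrically, so $\sum(i+1)\varepsilon_i<\infty$. Dividing (19) by $j+1$ and applying the discrete Gronwall inequality, we get $\|v_j\|=O(j+1)$.

All points of cycle $j$ lie within $4\Gamma r_j$ of $x^*$, and both estimates of the fifth statement follow. ∎

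Theorem 1 also gives the exact answer for strongly monotone equations, where $P$ need not be a gradient.

**Theorem 3.** *Consider operators $P$ in a real Hilbert space with a Hölder derivative such that $(P'(x)h,h)\ge m\|h\|^2$ and $\|P'(x)\|\le M$ for all $x,h$. There is a method (3), depending only on $m$ and $M$, whose convergence factor for every such $P$ and every $x^0$ is at most*

$$\hat q=2\sin\frac{\pi\vartheta}{4\pi-2\vartheta},\qquad\vartheta=\arccos\frac mM.$$

*No prescribed method guarantees a smaller factor on this class.*

*Proof.* We may take $M=1$. Let $D=\{\lambda:\operatorname{Re}\lambda\ge m,\ |\lambda|\le1\}$. We use two known results. First, if $p_L$ minimizes $\|p\|_D$ among polynomials of degree at most $L$ with $p(0)=1$, then $\|p_L\|_D^{1/L}\to\hat q$ [17]. Second, if the numerical range of $A$ lies in $D$, then $\|p(A)\|\le(1+\sqrt2)\|p\|_D$ for every polynomial $p$ [18].

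By symmetry the $p_L$ can be taken real. They are bounded by 1 on $D$, which contains a disc. Hence $\log\Gamma(p_L)=O(L)$ and $\|Q_L\|_D\le2/m$. The numerical range of the complexification of $P'(x)$ lies in $D$, so (11) holds with $\delta_L=0$ and $q=\hat q$. Also $\|I-mP'(x)\|^2\le1-m^2$. Thus $x^*$ exists, and Theorem 1 applies with $\tau=m$.

For the lower bound let $P$ be multiplication by $\lambda$ in $L^2(D)$, regarded as a real space, and let $x^0\equiv1$. Then $x^n$ is a polynomial of degree at most $n$ equal to 1 at the origin. Let $D'=\{\operatorname{Re}\lambda\ge m',\ |\lambda|\le M'\}$ with $m<m'<M'<1$. The mean value inequality gives $\|x^n\|_{L^2(D)}\ge c(D')\|x^n\|_{D'}$. Apply the result of [17] to $D'$ and let $m'\to m$, $M'\to1$. ∎

Let us compare the rates on the usual class $mI\le f''\le MI$, with $f''$ uniformly continuous and $\kappa$ large. To reduce the error $e$ times, the triple momentum method asymptotically needs about $\sqrt\kappa$ iterations, and the method of [8] about $\sqrt{\kappa/2}$. The method of Theorem 2(5) needs about $\sqrt\kappa/2$, which is the least possible for a prescribed method even on quadratic functionals. On the other hand, the methods of [6] and [8] have constant coefficients and require less smoothness. Theorem 2(2) gives the same count $\sqrt\kappa/2$ for a Hölder Hessian with $0\le f''\le MI$, where $m$ bounds the curvature only at the solution.

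For computation our methods have two drawbacks. The error may grow considerably before the increments in (4) become small enough. Also, the magnification (5) magnifies rounding errors, so the working precision would have to increase with $n$.

In the setting of Theorem 2(5), both causes are removed if products of $f''(y)$ with a vector are available. One then replaces (4) and (5) by $z=y-Q(f''(y))P(y)$. All cycles become identical, and each costs $N$ gradients or products. In the proof, the inequality $\|z_j-x^*\|\le r_j/4$ holds from the first cycle, and the linearization uses only the continuity of $f''$ at $x^*$. So this variant has the factor $\bar q$ per operation without the assumption of uniform continuity.

We do not know whether $q_*$ can be attained exactly, for all $m,M,M_0$, by a method (3) with bounded coefficients. Nor do we know whether it can be attained with $\gamma_n=0$, that is, by the heavy-ball recurrence itself with variable parameters.
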